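\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\tr}{^{\sf T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}_T}
\newcommand{\qs}{q^\star}
\newcommand{\mx}[1]{[\![#1]\!]}

\begin{document}

\title{The Price of Random Skipping: Sharp Communication Complexity of ProxSkip in Distributed Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ProxSkip decides when to communicate by flipping a coin. The mean-square analysis of a damped version suggests that this is as good as a fixed number of local steps. We show that it is not, and we determine the price. Every network has a critical moment $\qs\in[2,6)$. On smooth non-convex stochastic problems, optimally tuned ProxSkip needs $\tilde\Theta(\epsilon^{-1})$ communication rounds if the gradient norm is measured in a moment of order below $\qs$. Above $\qs$ it needs $\Theta(\epsilon^{-2})$ rounds, the same order as without skipping. The original federated algorithm has $\qs=2$, so the usual mean-square criterion is exactly critical for it, and its complexity is $\Theta(\epsilon^{-3/2})$. For failure probability $\delta=\epsilon^\zeta$, the complexity on every network is $\min\{\epsilon^{-1}\delta^{-1/(2\qs)},\epsilon^{-2}\}$ up to a factor $\epsilon^{o(1)}$. The moment bounds are attained with linear speedup in the number of nodes. Periodic communication needs only $\mathcal O(\epsilon^{-1})$ rounds in every moment, so random and periodic local updates are polynomially separated.
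\end{abstract}

\section{Introduction}
Consider $n\ge2$ nodes that cooperate over a network to solve
\begin{equation}\label{eq:problem}
f^\star=\inf_{\M x\in\mathbb R^d}\Big[f(\M x):=\frac1n\sum_{i=1}^nf_i(\M x)\Big],\qquad f_i(\M x)=\E_{\xi_i\sim\mathcal D_i}F_i(\M x,\xi_i).
\end{equation}
Each $f_i$ is smooth and possibly non-convex, and only node $i$ can sample from $\mathcal D_i$. A method has \emph{linear speedup} if it brings the squared gradient norm down to $\epsilon$ in $\mathcal O(\sigma^2/(n\epsilon^2))$ iterations, where $\sigma$ is the noise level. Since messages are expensive, one wants to communicate in as few of these iterations as possible.

The standard tool is to take several local steps between communications. For local SGD on heterogeneous data, the usual bound is $\mathcal O(\epsilon^{-3/2})$ rounds \cite{Koloskova}. Control variates reduce it to $\mathcal O(\epsilon^{-1})$, as in SCAFFOLD \cite{Scaffold}, $K$-GT \cite{KGT} and LED \cite{LED}; see \cite{Mangold,Tovmasyan} for recent analyses of SCAFFOLD. All of these methods communicate periodically.

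ProxSkip \cite{ProxSkip} instead communicates with probability $p$ at every iteration. This device gave the first proof that plain local gradient steps accelerate communication on strongly convex problems, and it was developed further in \cite{RandProx,HuHuang}. Guo, Alghunaim, Yuan, Condat and Cao \cite{Guo} established non-convex guarantees and linear speedup. Their bounds match those of LED with $1/p$ local steps, in line with the similar performance reported in \cite{LED,Guo}. Two features of their result stand out. It requires a damped averaging step, which excludes the federated algorithm of \cite{ProxSkip}. It also controls only a second moment, which says little about the reliability of one run. This leads to two questions.

\emph{(1) How many rounds does the original, undamped ProxSkip need on non-convex problems?}

\emph{(2) Does random skipping keep its savings in higher moments and with high probability?}

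\begin{table}[t]
\centering
\renewcommand\arraystretch{1.35}
\caption{Communication rounds on non-convex stochastic problems. The error is measured in the moment of order $q$, and $q=2$ is the usual criterion. Network and problem parameters are fixed.}
\label{tab:comparison}
\begin{tabular}{lllll}
\hline
\textbf{Reference}&\textbf{schedule}&\textbf{averaging}&\textbf{criterion}&\textbf{rounds}\\
\hline
\cite{LED}&periodic&gossip&$q=2$&$\mathcal O(\epsilon^{-1})$\\
\cite{Guo}&random&damped gossip&$q=2$&$\mathcal O(\epsilon^{-1})$\\
\hline
\textbf{this work}&random&any&$q<\qs$&$\tilde\Theta(\epsilon^{-1})$\\
&random&exact, $n\ge3$&$q=\qs=2$&$\Theta(\epsilon^{-3/2})$\\
&random&any&$q>\qs$, in particular $q\ge6$&$\Theta(\epsilon^{-2})$\\
&random&any&probability $1-\epsilon^\zeta$&$\epsilon^{-\min\{2,\,1+\zeta/(2\qs)\}+o(1)}$\\
&periodic&any&every $q$&$\mathcal O(\epsilon^{-1})$\\
\hline
\end{tabular}
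\end{table}

We answer both with matching upper and lower bounds (Table~\ref{tab:comparison}). The contributions are the following.
\begin{itemize}
\item We associate a critical moment $\qs$ with each mixing matrix and prove that $2\le\qs<6$. Exact averaging gives $\qs=2$. Strong damping pushes $\qs$ towards $6$ on every network, but never beyond.
\item We determine the communication complexity of ProxSkip on both sides of $\qs$, optimized over the stepsize, the communication probability and the horizon. For the federated algorithm we also settle the critical case: it needs $\Theta(\epsilon^{-3/2})$ rounds in mean square. Some damping is therefore necessary for the conclusion of \cite{Guo}.
\item We find the exact exponent of the confidence level. The cost of confidence is polynomial in $1/\delta$ even when the noise is bounded.
\item We show that periodic communication restores $\mathcal O(\epsilon^{-1})$ rounds in any prescribed moment. So does a smaller control-variate stepsize combined with damping.
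\end{itemize}

The mechanism is a product of random matrices. Power laws for such products go back to Kesten \cite{Kesten}, and they were linked to SGD in \cite{Gurbuzbalaban,Hodgkinson}. There the randomness comes from the data and its effect fades with the stepsize. Here it comes from the coin and persists as the stepsize vanishes. The number $\qs$ is a stability index in the sense of \cite{ArnoldKhasminskii,Khasminskii}, and our test-function arguments follow that literature. Closest to our mechanism, Hu and Huang \cite{HuHuang} showed that the original Lyapunov analysis of ProxSkip degenerates when the stepsize and $p$ both vanish, and they repaired it for strongly convex problems. We know of no earlier result that separates random from periodic local updates in non-convex communication complexity.

\section{Setup}
The rows of $\M X^t,\M Y^t,\M G^t\in\mathbb R^{n\times d}$ are the local iterates $\M x_i^t$, the control variates, and the stochastic gradients $\nabla F_i(\M x_i^t,\xi_i^t)$. The rows of $\nabla F(\M X)$ are $\nabla f_i(\M x_i)$. Let $\M J=\frac1n\M1\M1\tr$, $\M\Pi=\M I-\M J$ and $\bar{\M x}^t=\frac1n\sum_i\M x_i^t$.

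We write $|\cdot|$ for the Euclidean norm, except that stacked variables are normalized: $|\M X|^2=\frac1n\sum_i|\M x_i|^2$. The operator norm is $\|\cdot\|$. For a random variable, $\|Z\|_q=(\E|Z|^q)^{1/q}$.

\subsection{Network Graph}
\begin{ass}\label{ass:network}
The mixing matrix $\M A$ is symmetric, doubly stochastic and positive semidefinite. The eigenvalues of $\M I-\M A$ are $0=r_1<r_2\le\dots\le r_n\le1$.
\end{ass}
The federated algorithm of \cite{ProxSkip}, also called Scaffnew, has $\M A=\M J$. The analysis in \cite{Guo} takes $\M A=\M I-(\M I-\M W)/(2\chi)$ for a gossip matrix $\M W$ and $\chi\ge4$, so that $r_n\le1/4$.

\subsection{Algorithm Description}
Starting from $\M x_i^0=\M x^0$ and $\M Y^0=0$, the iteration is
\begin{equation}\label{eq:algorithm}
\begin{aligned}
\hat{\M Z}^t&=\M X^t-\alpha\M G^t-\M Y^t,\\
\M X^{t+1}&=\hat{\M Z}^t-\theta_t(\M I-\M A)\hat{\M Z}^t,\\
\M Y^{t+1}&=\M Y^t+bp\,\theta_t(\M I-\M A)\hat{\M Z}^t.
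\end{aligned}
\end{equation}
The coins $\theta_t$ are i.i.d.\ Bernoulli$(p)$ and shared by all nodes. ProxSkip is the case $b=1$, which is assumed unless we say otherwise. Values $b\in(0,1)$ appear only as a remedy.

For comparison, the \emph{periodic schedule} has $1/p\in\mathbb N$, and $\theta_t=1$ exactly when $1/p$ divides $t+1$. It is an instance of LED. The two schedules coincide when $p=1$.

\subsection{Assumptions}
Fix positive numbers $L,\Delta,\varsigma,\sigma$. An \emph{instance} is a problem \eqref{eq:problem} in any dimension, with a starting point, that satisfies the following.
\begin{ass}\label{ass:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, $f(\M x^0)-f^\star\le\Delta$, and $\frac1n\sum_i|\nabla f_i(\M x^0)-\nabla f(\M x^0)|^2\le\varsigma^2$.
\end{ass}
\begin{ass}\label{ass:noise}
The samples $\xi_i^t$ are independent of each other and of the coins. For every $\M x$, the noise $\nabla F_i(\M x,\xi_i)-\nabla f_i(\M x)$ has mean zero and norm at most $\sigma$.
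\end{ass}

We measure the error by
\[
\G=\frac1T\sum_{t=0}^{T-1}|\nabla f(\bar{\M x}^t)|^2,\qquad \mathcal E_q=\big(\E\,\G^{q/2}\big)^{2/q}.
\]
The quantity $\mathcal E_q$ is nondecreasing in $q$, and $\mathcal E_2$ is the criterion of \cite{LED,Guo}. A run uses $pT$ rounds in expectation. Define
\begin{align*}
\mathsf R_q(\epsilon)&=\inf\{pT:\ \mathcal E_q\le\epsilon\text{ on every instance}\},\\
\mathsf R(\epsilon,\delta)&=\inf\{pT:\ \PP(\G>\epsilon)\le\delta\text{ on every instance}\},
\end{align*}
where the infima are over all $\alpha>0$, $p\in(0,1]$ and $T\ge1$.

\section{Main Results}
\subsection{Preliminary: The Critical Moment}
Look at a direction in which all $f_i$ are affine, and at an eigenvector of $\M I-\M A$ with eigenvalue $r$. Let $x$ be the disagreement and $py$ the error of the control variate. Without noise, a round of $K$ iterations multiplies $(x,y)$ by
\begin{equation}\label{eq:matrix}
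M_r(\tau)=\begin{bmatrix}1-r&0\\ br&1\end{bmatrix}\begin{bmatrix}1&-\tau\\0&1\end{bmatrix},\qquad\tau=pK.
\end{equation}
This matrix does not involve $\alpha$. As $p\to0$, the law of $\tau$ tends to the exponential law with mean one. For independent exponential $\tau_j$, define
\[
\varrho_r(q)=\lim_{l\to\infty}\big(\E\|M_r(\tau_l)\cdots M_r(\tau_1)\|^q\big)^{1/l},\qquad
\qs=\min_{2\le i\le n}\ \sup\{q>0:\varrho_{r_i}(q)<1\}.
\]

\begin{thm}\label{thm:index}
Under Assumption~\ref{ass:network}, ProxSkip has $2\le\qs<6$, and $\qs=2$ if and only if $\M A$ is singular. For every fixed $b\in(0,1]$,
\[
\qs\to\frac8b-2\qquad\text{as }r_n\to0,
\]
uniformly over networks. In particular, for ProxSkip $\qs\to6$ as $\chi\to\infty$.
\end{thm}

The case $\M A=\M J$ shows the idea. After the first round, each round multiplies the error of the control variate by $1-\tau$. A periodic schedule makes this factor zero. An exponential $\tau$ gives $\E(1-\tau)^2=1$: typical rounds contract, but long rounds overcorrect by just enough to cancel the gain in mean square.

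\subsection{Main Theorems: Convergence Rate and Communication Complexity}
We first give the convergence rate. Consider the following four cases, where $B\ge1$ and $p_0>0$ are suitable constants.
\begin{center}
\renewcommand\arraystretch{1.25}
\begin{tabular}{cllll}
\hline
case&method&moment&$\Gamma$&$\Gamma_1$\\
\hline
(a)&random, $b\in(0,1]$, $p\le p_0$&$2\le q<\qs$&$B$&$B$\\
(b)&random, $b=1$&$q=2$&$B/p$&$B/\sqrt p$\\
(c)&random, $b=1$&$q=2-1/\log T$&$B\log T$&$B\log T$\\
(d)&periodic, $b=1$&$q\ge2$&$B$&$B$\\
\hline
\end{tabular}
\end{center}
The constants $B$ and $p_0$ depend only on $\M A,b,q$. In cases (b) and (c), $B$ depends only on $\M A$.

\begin{thm}\label{thm:rate}
Let Assumptions~\ref{ass:network}--\ref{ass:noise} hold, with $T\ge8$ and $pT\ge1$. In each of the four cases, if $\alpha L\le c_q\,p/\Gamma$, then
\begin{equation}\label{eq:rate}
\mathcal E_q\le C_q\bigg(\frac{\Delta+\varsigma^2/L}{\alpha T}+\frac{\alpha L\sigma^2}{n}+\frac{\Gamma_1^2\alpha^2L^2\sigma^2}{p}\bigg).
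\end{equation}
The positive constants $c_q,C_q$ depend only on $q$, and are absolute in case (c). The conclusion also holds if the noise is bounded by $\sigma$ only in $L^{\max\{q,2\}}$.
\end{thm}

Our main result states that the resulting numbers of rounds cannot be improved by any tuning.

\begin{thm}\label{thm:main}
Fix $\M A$ as in Assumption~\ref{ass:network} and fix $L,\Delta,\varsigma,\sigma$. As $\epsilon\to0$, ProxSkip satisfies the following.

\noindent\textbf{Subcritical:} If $0<q<\qs$ and $\qs>2$, then $\mathsf R_q(\epsilon)=\Theta(\epsilon^{-1})$. If $0<q<\qs=2$, the same holds with an extra factor $\log^2(1/\epsilon)$ in the upper bound.

\noindent\textbf{Critical:} If $\M A=\M J$ and $n\ge3$, then $\mathsf R_2(\epsilon)=\Theta(\epsilon^{-3/2})$.

\noindent\textbf{Supercritical:} If $q>\qs$, then $\mathsf R_q(\epsilon)=\Theta(\epsilon^{-2})$.

\noindent\textbf{High probability:} For every fixed $\zeta>0$,
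\[
\mathsf R(\epsilon,\epsilon^\zeta)=\epsilon^{-\min\{2,\ 1+\zeta/(2\qs)\}+o(1)}.
\]
The first three upper bounds are attained with linear speedup, that is, with $T\le C_q(L\Delta+\varsigma^2)\sigma^2/(n\epsilon^2)$.
\end{thm}

\begin{cor}\label{cor:repair}
Let $q\ge2$. Each of the following attains $\mathcal E_q\le\epsilon$ with linear speedup and $\mathcal O(\epsilon^{-1})$ rounds:
(i) the periodic schedule, on every network;
(ii) the random schedule with $b\le1$, $b<8/(q+2)$, and $r_n$ small enough in terms of $b$ and $q$.
Moreover, for every $\zeta>0$, the periodic schedule attains $\PP(\G>\epsilon)\le\epsilon^\zeta$ in $\epsilon^{-1-o(1)}$ rounds.
\end{cor}

The same instability is present in the original accelerated setting. With exact gradients, $\M A=\M J$, $\alpha=1/L$ and $p=\kappa^{-1/2}$, where $\kappa=L/\mu$, the mean-square error of ProxSkip decays geometrically on $\mu$-strongly convex problems \cite{ProxSkip}.

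\begin{cor}\label{cor:accelerated}
For every $q>2$ and every sufficiently large $\kappa$, there are $L$-smooth, $\mu$-strongly convex $f_i:\mathbb R\to\mathbb R$ on which this method has $\sup_t\E|\bar x^t-x^\star|^q=\infty$.
\end{cor}

\noindent\textbf{The role of damping.} By Theorem~\ref{thm:index}, every nonsingular $\M A$ has $\qs>2$. The $\mathcal O(\epsilon^{-1})$ order of \cite{Guo} therefore extends to any positive amount of damping. At $\M A=\M J$ it jumps to $\epsilon^{-3/2}$, the order of the bound for local SGD without control variates. No fixed amount of damping lets skipping save more than a constant factor in the sixth moment.

\noindent\textbf{The source of the loss.} The instances that become unstable in our lower bounds are one-dimensional, have exact gradients, and start at the minimizer of a strongly convex $f$. Outside the critical case, every $f_i$ is strongly convex too. Noise is used only to force $T=\Omega(\epsilon^{-2})$.

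\section{Conclusion}
The savings of random communication skipping are governed by one number $\qs\in[2,6)$. They are fully available below this moment and shrink to a constant factor above it. The same number fixes the cost of high confidence. The federated version of ProxSkip lies exactly at the threshold for the usual criterion and needs $\Theta(\epsilon^{-3/2})$ rounds.

Our lower bounds concern constant parameters, the initialization $\M Y^0=0$, and the time-averaged error $\G$. We have not optimized the dependence of the constants on the network. A matching bound at $q=\qs$ remains open when $\M A\ne\M J$ or $n=2$.

\newpage
{\huge\noindent Appendix}

\section{Preliminaries}
\subsection{Basic Facts}
Dividing the $F_i$ by $L$ and multiplying $\alpha$ by $L$, we may take $L=1$. Put $\gamma=\alpha/p$ and $N=pT$. Let $\M S^t=\M G^t-\nabla F(\M X^t)$, with row average $\bar{\M s}^t$. Since $\M1\tr\M Y^t=0$,
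\begin{equation}\label{eq:mean}
\bar{\M x}^{t+1}=\bar{\M x}^t-\frac\alpha n\sum_i\nabla f_i(\M x_i^t)-\alpha\bar{\M s}^t.
\end{equation}
In particular, $\bar{\M x}^{t+1}$ is determined before $\theta_t$ is drawn.

For the analysis, let the algorithm run forever. Round $j\ge0$ consists of the iterations $t_j,\dots,t_{j+1}-1$, where $t_0=0$ and only the last of them communicates. Put $K_j=t_{j+1}-t_j$ and $\tau_j=pK_j$. Let $\mathcal H_j$ be generated by the coins and samples before time $t_j$. Then $\tau_j,\tau_{j+1},\dots$ are i.i.d.\ and independent of $\mathcal H_j$.

For the periodic schedule, $\tau_j=1$. For the random schedule with $p<1$, if $E$ is exponential with mean one, then
\begin{equation}\label{eq:coupling}
\tau^{(p)}:=p\Big\lceil\frac{E}{\log(1/(1-p))}\Big\rceil\ \text{ has the law of }\tau_j,\qquad \tau^{(p)}\le E+1,\qquad \tau^{(p)}\to E\ \text{ as }p\to0.
\end{equation}
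For every $p$, with $k=\lfloor1/p\rfloor$, the random schedule also satisfies
\begin{equation}\label{eq:gaps}
\E\tau_j=1,\qquad\E(1-\tau_j)^2=1-p,\qquad
\E|1-\tau_j|=2\sum_{i=1}^k(1-pi)p(1-p)^{i-1}=2kp(1-p)^k\le\frac2e.
\end{equation}

We use Burkholder's inequality \cite[Theorem 21.1]{Burkholder}. For real martingale differences $d_k$ and $m>0$,
\begin{equation}\label{eq:B1}
\E\max_k\Big|\sum_{i\le k}d_i\Big|^m\le C_m\E\Big(\sum_k\E_{k-1}d_k^2\Big)^{m/2}+C_m\E\max_k|d_k|^m.
\end{equation}
Apply it with exponent $2m$ to $\pm\sqrt{z_k}$ with independent signs, and use Khintchine's inequality. This gives, for adapted $z_k\ge0$,
\begin{equation}\label{eq:B2}
\E\Big(\sum_kz_k\Big)^m\le C_m\E\Big(\sum_k\E_{k-1}z_k\Big)^m+C_m\E\max_kz_k^m.
\end{equation}
The constants are bounded for $m$ in compact subsets of $(0,\infty)$. For Hilbert-valued martingale differences and $m\ge2$, the Burkholder--Davis--Gundy and Minkowski inequalities give
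\begin{equation}\label{eq:B3}
\Big\|\max_k\Big|\sum_{i\le k}d_i\Big|\Big\|_m\le C_m\Big(\sum_k\|d_k\|_m^2\Big)^{1/2}.
\end{equation}

\subsection{Moment Growth}
Write $\Phi_l=M_r(\tau_l)\cdots M_r(\tau_1)$ with exponential gaps. The sequence $\E\|\Phi_l\|^q$ is submultiplicative. Hence $\varrho_r(q)$ exists and $\E\|\Phi_l\|^q\ge\varrho_r(q)^l$. The limit is positive: for $r<1$ we have $\det\Phi_l=(1-r)^l$, and $\varrho_1(q)=\E|1-b\tau|^q$.

By H\"older's inequality, $\log\varrho_r$ is convex in $q$. It vanishes at $0$ and is continuous on $(0,\infty)$. So if $s_r=\sup\{q>0:\varrho_r(q)<1\}$ is positive, then $\varrho_r<1$ on $(0,s_r)$ and $\varrho_r>1$ on $(s_r,\infty)$.

\begin{lem}\label{lem:direction}
For $b=1$, $r\in(0,1]$ and $q>0$, there is $c>0$ such that $\E|\Phi_lv|^q\ge c\,\varrho_r(q)^l|v|^q$ for all $v\in\mathbb R^2$ and $l\ge2$.
\end{lem}
\begin{IEEEproof}
Let $v=(x,y)\ne0$. If $r=1$, then $\E|\Phi_lv|^q=\varrho_1(q)^{l-1}\E|x+(1-\tau)y|^q$, and the last factor is positive and continuous on the unit circle.

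If $r<1$, the second coordinate of $M_r(\tau_1)v$ is almost surely nonzero. Given $\tau_1$, the vector $\Phi_2v$ therefore has a continuous law on a line that misses the origin. Thus $\E|Q\Phi_2v|^q>0$ for every nonzero matrix $Q$. By compactness, $\E|Q\Phi_2v|^q\ge c\|Q\|^q|v|^q$. Take $Q$ to be the product of the other $l-2$ factors.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:index}}
\subsection{The Second Moment}
Let $b=1$, and let $\tau$ have mean one and variance $\upsilon\le1$. We use the quadratic form $\Psi(x,y)=x^2+y^2/r$ that underlies \cite{ProxSkip}. With $z=x-\tau y$,
\[
\Psi\big(M_r(\tau)(x,y)\big)=(z+y)^2-y^2+y^2/r-r(1-r)z^2.
\]
Since $\E(z+y)^2=x^2+\upsilon y^2$ and $\E z^2=(x-y)^2+\upsilon y^2$,
\begin{equation}\label{eq:second}
\E\Psi\big(M_r(\tau)(x,y)\big)\le\Psi(x,y)-r(1-r)\big((x-y)^2+y^2\big).
\end{equation}
For $r<1$ this is a strict contraction, so $\varrho_r(2)<1$ and $s_r>2$. For $r=1$, the function $\varrho_1(q)=\E|1-\tau|^q$ equals one at $q=2$ and is smaller for $0<q<2$, so $s_1=2$. Hence $\qs\ge2$, with equality exactly when $r_n=1$.

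\subsection{The Sixth Moment}
Let $b=1$ and $\lambda=1-r$. On homogeneous polynomials of degree six, define
\[
\mathcal T\phi(v)=\E\phi(M_r(\tau)v),\qquad\mathcal K\phi(x,y)=\phi(\lambda x,y+rx).
\]
The operator $y\partial_x$ is nilpotent and $\E\tau^k=k!$. Taylor's formula therefore gives $\mathcal T=(I+y\partial_x)^{-1}\mathcal K$, and so
\[
\det(I-\mathcal T)=\det(I+y\partial_x-\mathcal K).
\]
In the basis $e_j=x^j(x+y)^{6-j}$, $0\le j\le6$,
\[
\mathcal Ke_j=\lambda^je_j,\qquad y\partial_xe_j=je_{j-1}+(6-2j)e_j-(6-j)e_{j+1}.
\]
The last determinant is thus tridiagonal. It equals $6P_6$, where $P_0=1$, $P_1=6-\lambda$, and
\[
P_j=(7-2j-\lambda^j)P_{j-1}+j(7-j)P_{j-2}.
\]
The recursion gives $P_6=-(1-\lambda)^5Q$. The coefficients, in increasing powers of $\lambda$, are
\begin{align*}
P_2:&\ (28,-3,-6,1),\\
P_3:&\ (100,-15,-6,-27,3,6,-1),\\
P_4:&\ (236,-21,-66,39,-103,9,7,27,-3,-6,1),\\
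P_5:&\ (292,-87,138,-387,339,-203,-10,-15,-30,121,-12,-7,-27,3,6,-1),\\
Q:&\ (44,-89,201,166,23,-115,-39,232,457,427,238,53,-43,-43,-18,-1,1).
\end{align*}
On $[0,1]$ we have $Q>0$, because
\[
44-89\lambda+201\lambda^2>0,\qquad166\lambda^3\ge115\lambda^5+39\lambda^6,\qquad
238\lambda^{10}\ge43\lambda^{12}+43\lambda^{13}+18\lambda^{14}+\lambda^{15}.
\]
Hence $\det(I-\mathcal T)<0$ for every $r\in(0,1]$, and $\mathcal T$ has a real eigenvalue $\Lambda>1$. For a corresponding eigenfunction $\phi$ and a unit vector $v$ with $\phi(v)\neq0$,
\[
\Lambda^l|\phi(v)|=|\E\phi(\Phi_lv)|\le C\,\E\|\Phi_l\|^6.
\]
So $\varrho_r(6)>1$, and $s_r<6$ by continuity.

\subsection{The Limit of Strong Damping}
Fix $b\in(0,1]$ and $q>0$. Put $\beta=\sqrt{br}$ and rescale the second coordinate by $\beta$. The map \eqref{eq:matrix} becomes
\[
v=(x,y)\ \mapsto\ v'=\big((1-r)z,\ y+\beta z\big),\qquad z=x-\beta\tau y.
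\]
Let $v=(\cos\varphi,\sin\varphi)$, and let $\varphi'$ be the angle of $v'$. On the event $\tau\le\beta^{-1/2}$,
\begin{align*}
|v'|^2&=1+2\beta(1-\tau)xy+\beta^2\big[(1-2/b)x^2+(\tau^2-2\tau)y^2\big]+\mathcal O\big(\beta^3(1+\tau)^3\big),\\
\varphi'&=\varphi+\beta(x^2+\tau y^2)+\mathcal O\big(\beta^2(1+\tau)^2\big).
\end{align*}
The complementary event contributes $o(\beta^3)$ to the expectations below. Using $\E\tau=1$ and $\E\tau^2=2$, we get $\E|v'|^q=1+\beta^2k(\varphi)+\mathcal O(\beta^3)$, where
\[
k(\varphi)=\frac q2\Big(1-\frac2b\Big)\cos^2\varphi+\frac{q(q-2)}2\cos^2\varphi\sin^2\varphi.
\]
The average of $k$ over the circle is $\bar k=\frac q{16}(q+2-8/b)$. Choose a smooth periodic $u$ with $u'=\bar k-k$, and set $\phi(v)=|v|^q(1+\beta u(\varphi))$. The first-order term of $|v'|^q$ has mean zero, and that of $\varphi'-\varphi$ has mean $\beta$. Hence, uniformly in $\varphi$,
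\[
\E\phi(v')=1+\beta u+\beta^2(k+u')+\mathcal O(\beta^3)=\big(1+\beta^2\bar k+\mathcal O(\beta^3)\big)\phi(v).
\]
For small $\beta$, the function $\phi$ is homogeneous and comparable to $|v|^q$. Iterating gives
\[
\varrho_r(q)=1+\frac{br}{16}\,q\Big(q+2-\frac8b\Big)+\mathcal O(r^{3/2}).
\]
Apply this with $q$ on either side of $8/b-2$. It follows that $s_r\to8/b-2$ as $r\to0$, which completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:rate}}
In this section $C$ depends only on $q$, and is absolute in case (c). We take $c_q$ small enough that $\alpha\le\gamma\le1/(2q+2)$. By \eqref{eq:coupling}, the variables $(1+\tau_j)^4e^{\gamma\tau_j}$ then have $q$th moments at most $C$.

\subsection{Transformation and Some Auxiliary Inequalities}
Write $\bar{\M X}_j=\M J\M X^{t_j}$ and $\M g_j=\nabla f(\bar{\M x}^{t_j})$. Define
\[
\M U_j=\frac1p\big(\M Y^{t_j}+\alpha\M\Pi\nabla F(\bar{\M X}_j)\big),\qquad\M V_j=(\M\Pi\M X^{t_j},\M U_j).
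\]
Then $|\M V_0|\le\gamma\varsigma$. Let $\M M(\tau)$ be the linear map
\[
(\M X,\M U)\mapsto\big(\M A(\M X-\tau\M U),\ \M U+b(\M I-\M A)(\M X-\tau\M U)\big).
\]
On pairs orthogonal to $\M1$, it is block diagonal with blocks $M_{r_i}(\tau)$, $i\ge2$. Finally, put
\[
\M N_k=\alpha\sum_{l<k}\M S^{t_j+l},\qquad\nu_j=\max_{k\le K_j}|\M N_k|,\qquad
\omega_j=(1+\tau_j)^3e^{\gamma\tau_j},\qquad w_j=\omega_j\big(|\M V_j|+\gamma|\M g_j|+\nu_j\big).
\]

\begin{lem}\label{lem:round}
We have $\M V_{j+1}=\M M(\tau_j)\M V_j+\M Z_j+\M E_j$, where $\M Z_j=-(\M A\M\Pi\M N_{K_j},\,b(\M I-\M A)\M N_{K_j})$, $|\M Z_j|\le\nu_j$ and $|\M E_j|\le\gamma w_j$. For $t$ in round $j$,
\begin{equation}\label{eq:within}
|\M\Pi\M X^t|\le(1+\tau_j)|\M V_j|+\nu_j+\frac{\gamma w_j}{1+\tau_j},\qquad|\bar{\M x}^t-\bar{\M x}^{t_j}|\le w_j.
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $\M X_{(k)}$, $0\le k\le K_j$, be the state after $k$ local steps of round $j$, before any averaging. Put $\M R_k=\alpha\sum_{l<k}(\nabla F(\M X_{(l)})-\nabla F(\bar{\M X}_j))$. By \eqref{eq:algorithm},
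\[
\M X_{(k)}-\bar{\M X}_j=\M\Pi\M X^{t_j}-kp\M U_j-k\alpha\M1\M g_j\tr-\M N_k-\M R_k.
\]
Let $D=\max_k|\M X_{(k)}-\bar{\M X}_j|$. Since $\alpha K_j=\gamma\tau_j$, Gr\"onwall's inequality gives $D\le w_j/(1+\tau_j)^2$. Also $|\M R_k|\le\gamma\tau_jD$. Applying $\M\Pi$ and $\M J$ to the identity proves \eqref{eq:within}.

The communication step gives $\M\Pi\M X^{t_{j+1}}=\M A\M\Pi\M X_{(K_j)}$ and
\[
\M U_{j+1}=\M U_j+b(\M I-\M A)\M\Pi\M X_{(K_j)}+\gamma\M\Pi\big(\nabla F(\bar{\M X}_{j+1})-\nabla F(\bar{\M X}_j)\big).
\]
The last term has norm at most $\gamma D$. The map $\M X\mapsto(\M A\M X,b(\M I-\M A)\M X)$ has norm at most one. Thus $|\M Z_j|\le\nu_j$ and $|\M E_j|\le\gamma(1+\tau_j)D\le\gamma w_j$.
\end{IEEEproof}

Let $k_l=l+1$ if $q>2$, and $k_l=1$ otherwise. Let $\pi_l$ be the $L^q$ norm of $\|\M M(\tau_l)\cdots\M M(\tau_1)\|$, taken on pairs orthogonal to $\M1$, with $\pi_0=1$.

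\begin{lem}\label{lem:gain}
For suitable $B$ and $p_0$, we have $\sum_lk_l\pi_l\le\Gamma$ in all four cases. In case (b), also $\sum_l\pi_l^2\le\Gamma_1^2$.
\end{lem}
\begin{IEEEproof}
It suffices to treat each block. In case (a), choose $l$ with $\E\|\Phi_l\|^q<1/2$ for exponential gaps. By \eqref{eq:coupling} and dominated convergence, the same holds for all $p\le p_0$. Submultiplicativity gives geometric decay, uniformly in $p\le p_0$.

In the other cases, blocks with $r<1$ decay geometrically by \eqref{eq:second}, uniformly in $p$. Here we use that $q\le2$ in (b) and (c), and that the product is deterministic in (d).

A block with $r=1$ contributes at most $\sqrt2\,\|1-\tau\|_q^{l-1}$ for $l\ge1$. The norm $\|1-\tau\|_q$ is $0$ in case (d) and $\sqrt{1-p}$ in case (b). In case (c), H\"older's inequality and \eqref{eq:gaps} give
\[
\E|1-\tau|^q\le(\E|1-\tau|)^{2-q}\big(\E(1-\tau)^2\big)^{q-1}\le(2/e)^{1/\log T}.
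\]
Summing the geometric series proves the claims.
\end{IEEEproof}

\begin{lem}\label{lem:mixed}
Let $u_j\ge0$ be $\mathcal H_j$-measurable, with $j$ ranging over $T$ consecutive indices. Let $\xi_j\ge0$ be $\mathcal H_{j+l}$-measurable, with $\E[\xi_j^q\mid\mathcal H_j]\le a^q$. Then
\[
\Big\|\Big(\sum_j\xi_j^2u_j^2\Big)^{1/2}\Big\|_q\le Ck_l\,a\,\Big\|\Big(\sum_ju_j^2\Big)^{1/2}\Big\|_q.
\]
\end{lem}
\begin{IEEEproof}
If $q\le2$, the $q$th power of the left side is at most
\[
\sum_j\E\xi_j^qu_j^q\le a^q\E\sum_ju_j^q\le a^qT^{1-q/2}\E\Big(\sum_ju_j^2\Big)^{q/2},
\]
and $T^{1-q/2}\le\sqrt e$ in our cases. If $q>2$, split the indices into residue classes modulo $l+1$. On each class, apply \eqref{eq:B2} with $m=q/2$ to $z_j=\xi_j^2u_j^2$. The conditional means sum to at most $a^2\sum_ju_j^2$, and $\E\max_jz_j^m\le a^q\E\sum_ju_j^q\le a^q\E(\sum_ju_j^2)^m$.
\end{IEEEproof}

\subsection{Convergence Analysis}
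Let $I_j=1\{t_j<T\}$, which is $\mathcal H_j$-measurable and vanishes for $j\ge T$. For a sequence $u$, put $\mx u=\|(\sum_jI_j|u_j|^2)^{1/2}\|_q$. Write $\M g^t=\nabla f(\bar{\M x}^t)$, and define
\[
H=\max_{t\le T}\Big\{f(\bar{\M x}^t)-f^\star+\frac\alpha2\sum_{u<t}|\M g^u|^2\Big\},\qquad\mathsf h=\|\sqrt H\|_q,\qquad\mathsf s=\alpha\sigma\sqrt T.
\]
By smoothness, $|\M g^t|^2\le2H$ for $t\le T$. Also $\alpha T\G\le2H$. Since the horizon is finite and the gradients are Lipschitz, $\mathsf h$, $\mx{\M V}$ and $\mx{\M g}$ are finite.

\textbf{\emph{Step 1: disagreement.}} Conditionally on the coins, \eqref{eq:B3} bounds $\nu_j$ by $C\alpha\sigma\sqrt{\tau_j/p}$ in $L^q$, also given $\mathcal H_j$. By \eqref{eq:B2}, $\mx1\le C\sqrt N$. Lemma~\ref{lem:mixed} therefore gives
\begin{equation}\label{eq:w}
\mx{\omega\nu}\le C\mathsf s,\qquad\mx w\le C\big(\mx{\M V}+\gamma\mx{\M g}+\mathsf s\big).
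\end{equation}
We claim that
\begin{equation}\label{eq:g}
\mx{\M g}\le C\mathsf h/\sqrt\gamma+2\mx w.
\end{equation}
For the random schedule, $\sum_jI_j|\M g_j|^2=|\M g^0|^2+\sum_{t=1}^{T-1}\theta_{t-1}|\M g^t|^2$. The vector $\M g^t$ is determined before $\theta_{t-1}$. So the conditional means of the terms sum to at most $2H/\gamma$, each term is at most $2H$, and \eqref{eq:B2} applies. For the periodic schedule, \eqref{eq:within} gives $|\M g_j|^2\le2p\sum_{t_j\le t<t_{j+1}}|\M g^t|^2+2w_j^2$. Use this for the rounds completed by time $T$, and $|\M g_j|^2\le2H$ for the remaining one.

Split $\M V_j=\M V_j^0+\M V_j'$, where
\[
\M V_j^0=\M M(\tau_{j-1})\cdots\M M(\tau_0)\M V_0,\qquad
\M V_j'=\sum_{i<j}\M M(\tau_{j-1})\cdots\M M(\tau_{i+1})(\M Z_i+\M E_i).
\]
By Lemma~\ref{lem:gain}, $\mx{\M V^0}\le\sum_j\|\M V_j^0\|_q\le\Gamma\gamma\varsigma$. In $\M V'$, group the terms by the lag $l=j-1-i$ and use $I_j\le I_i$. The matrix product is independent of $\mathcal H_{i+1}$, while $I_i|\M Z_i+\M E_i|$ is $\mathcal H_{i+1}$-measurable. Minkowski's inequality over $l$, together with Lemmas~\ref{lem:gain} and~\ref{lem:mixed}, gives
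\begin{equation}\label{eq:Vprime}
\mx{\M V'}\le C\Gamma\gamma\mx w+C\Gamma_1\mathsf s
\end{equation}
in cases (a), (c) and (d), where $\Gamma_1=\Gamma$.

In case (b), treat the terms $\M E_i$ in the same way. Given all the coins, the $\M Z_i$ are martingale differences and the matrices are fixed. The cross terms therefore vanish, and the squared $\mx\cdot$-norm of the $\M Z$ part is at most $\sum_l\pi_l^2\,\mx\nu^2$. So \eqref{eq:Vprime} holds in this case too.

Insert these bounds and \eqref{eq:g} into \eqref{eq:w}. Since $\Gamma\gamma\le c_q$, the terms in $\mx w$ on the right can be absorbed. This gives
\begin{equation}\label{eq:wfinal}
\mx w\le C\big(\Gamma\gamma\varsigma+\sqrt\gamma\,\mathsf h+\Gamma_1\mathsf s\big).
\end{equation}
By \eqref{eq:within}, for $t$ in round $j$ we have $|\M\Pi\M X^t|\le a^t+c^t$, where
\[
a^t=(1+\tau_j)|\M V_j^0|,\qquad c^t=(1+\tau_j)|\M V_j'|+\nu_j+\frac{\gamma w_j}{1+\tau_j}.
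\]
Put $\mathcal A=\alpha\sum_{t<T}a^t$ and $\mathcal C^2=\alpha\sum_{t<T}(c^t)^2$. Using $\alpha K_j=\gamma\tau_j$, Lemma~\ref{lem:mixed}, \eqref{eq:Vprime} and \eqref{eq:wfinal}, we obtain
\begin{equation}\label{eq:AC}
\|\mathcal A\|_q\le C\Gamma\gamma^2\varsigma,\qquad
\|\mathcal C\|_q\le C\sqrt\gamma\big(\mx{\M V'}+\mathsf s+\gamma\mx w\big)\le C\Gamma^2\gamma^2(\varsigma+\mathsf h)+C\Gamma_1\sqrt\gamma\,\mathsf s.
\end{equation}

\textbf{\emph{Step 2: descent.}} Write \eqref{eq:mean} as $\bar{\M x}^{t+1}=\bar{\M x}^t-\alpha(\M g^t+\M e^t+\bar{\M s}^t)$, where $|\M e^t|\le|\M\Pi\M X^t|$. Smoothness and $\alpha\le1/3$ give
\[
f(\bar{\M x}^{t+1})\le f(\bar{\M x}^t)-\frac\alpha2|\M g^t|^2+\alpha|\M g^t|(a^t+c^t)-\alpha\langle\M g^t,\bar{\M s}^t\rangle+\frac{3\alpha^2}2\big((a^t+c^t)^2+|\bar{\M s}^t|^2\big).
\]
Let $\mathcal M=\max_{t\le T}|\alpha\sum_{u<t}\langle\M g^u,\bar{\M s}^u\rangle|$ and $\mathcal N^2=\alpha^2\sum_{t<T}|\bar{\M s}^t|^2$. Summing yields
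\[
H\le\Delta+\sqrt{2H}(\mathcal A+\mathcal C)+\mathcal M+3\mathcal A^2+3\mathcal C^2+\tfrac32\mathcal N^2.
\]
Consequently,
\begin{equation}\label{eq:pathwise}
\sqrt H\le\sqrt{2\Delta}+\mathcal R,\qquad\mathcal R=C\big(\mathcal A+\mathcal C+\sqrt{\mathcal M}+\mathcal N\big).
\end{equation}
Independence across nodes and \eqref{eq:B3} give $\|\mathcal N\|_q\le C\mathsf s/\sqrt n$. The martingale in $\mathcal M$ has total conditional variance at most $2H\mathsf s^2/n$, and its increments are at most $\sqrt{2H}\mathcal N$. By \eqref{eq:B1} and Cauchy--Schwarz, $\|\mathcal M\|_{q/2}\le C\mathsf h\mathsf s/\sqrt n$. With \eqref{eq:AC},
\begin{equation}\label{eq:R}
\|\mathcal R\|_q\le C\Big(\Gamma^2\gamma^2(\varsigma+\mathsf h)+\Gamma_1\sqrt\gamma\,\mathsf s+\frac{\mathsf s}{\sqrt n}+\Big(\frac{\mathsf h\mathsf s}{\sqrt n}\Big)^{1/2}\Big).
\end{equation}
Take $L^q$ norms in \eqref{eq:pathwise} and absorb the terms containing $\mathsf h$. We obtain
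\begin{equation}\label{eq:h}
\mathsf h^2\le C\big(\Delta+\varsigma^2+\mathsf s^2/n+\Gamma_1^2\gamma\mathsf s^2\big).
\end{equation}
Since $\mathcal E_q\le2\mathsf h^2/(\alpha T)$, this is \eqref{eq:rate}. Only noise moments of order at most $\max\{q,2\}$ were used. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main} and Corollaries \ref{cor:repair} and \ref{cor:accelerated}}
From now on, constants may depend on $\M A,b,\Delta,\varsigma,\sigma$ and on the fixed exponents. They do not depend on $\alpha,p,T$ or $\epsilon$. We take $\epsilon$ sufficiently small.

\subsection{Upper Bounds}
Choose $\alpha=c_q'n\epsilon/\sigma^2$ and $T=\lceil C_q'(\Delta+\varsigma^2)/(\alpha\epsilon)\rceil$, with suitable constants depending only on $q$. By Theorem~\ref{thm:rate}, $\mathcal E_q\le\epsilon$ whenever $\Gamma\gamma\le c_q$ and $\Gamma_1^2\gamma\le1/n$. These conditions hold for a suitable
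\[
p=\Theta(\epsilon)\ \text{in (a) and (d)},\qquad p=\Theta(\sqrt\epsilon)\ \text{in (b)},\qquad p=\Theta\big(\epsilon\log^2(1/\epsilon)\big)\ \text{in (c)}.
\]
They also hold with $p=1$ in case (d). Since $T=\Theta(\epsilon^{-2})$ and $\mathcal E_q$ is nondecreasing in $q$, this proves the three moment upper bounds. With Theorem~\ref{thm:index}, it also proves parts (i) and (ii) of Corollary~\ref{cor:repair}.

Now let $\delta=\epsilon^\zeta$. In case (a), (c) or (d), take
\[
\alpha=\epsilon^2\delta^4,\qquad T=\Big\lceil\frac{2(\sqrt{2\Delta}+1)^2}{\alpha\epsilon}\Big\rceil,\qquad\gamma=\frac{c\,\delta^{1/(2q)}}{\Gamma},\qquad p=\frac\alpha\gamma,
\]
rounding $1/p$ down in case (d). Then $p\to0$ and $\mathsf s=\mathcal O(\sqrt\epsilon\,\delta^2)$, so $\mathsf h=\mathcal O(1)$ by \eqref{eq:h}. For small $c$, \eqref{eq:R} gives $\|\mathcal R\|_q\le\delta^{1/q}$. Thus $\mathcal R\le1$ with probability at least $1-\delta$, and on this event \eqref{eq:pathwise} gives $\G\le\epsilon$. The number of rounds is
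\[
N=\alpha T/\gamma=\mathcal O\big(\Gamma\epsilon^{-1}\delta^{-1/(2q)}\big).
\]
If $\qs>2$, use case (a) with $q$ arbitrarily close to $\qs$. If $\qs=2$, use case (c). Both give $N\le\epsilon^{-1-\zeta/(2\qs)-o(1)}$. Case (d) with arbitrarily large $q$ proves the last claim of Corollary~\ref{cor:repair}.

Finally, with $p=1$ we reach $\mathcal E_q\le\epsilon\delta^{2/q}$ in $\mathcal O(\epsilon^{-2}\delta^{-4/q})$ rounds, for every $q\ge2$. Markov's inequality then gives $\mathsf R(\epsilon,\delta)\le\epsilon^{-2-o(1)}$.

\subsection{A Hard Instance and Some Necessary Conditions}
The first lemma shows that a large state becomes visible during a stretch without communication.

\begin{lem}\label{lem:window}
Let $m\ge2$. Suppose that vectors in a normed space satisfy $|X_{k+1}-X_k+Y|\le\frac2m|X_k|$ for $0\le k<m-1$. Then $\frac1m\sum_{k<m}|X_k|\ge\frac1{39}(|X_0|+m|Y|)$.
\end{lem}
\begin{IEEEproof}
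Call the average $S$. Then $|X_0-kY|\le|X_k|+2S$, so the average of $|X_0-kY|$ is at most $3S$. Pair $k$ with $m-1-k$. The average of $|m-1-2k|$ is at least $m/3$, so the triangle inequality gives $m|Y|\le18S$. Hence $|X_0|\le3S+m|Y|\le21S$.
\end{IEEEproof}

Let $\psi(x)=(2x+|x|)/3$, whose slopes are $1/3$ and $1$. Let $\M e=(e_i)$, with $|\M e|=1$, be an eigenvector of $\M I-\M A$ whose eigenvalue $r>0$ has $s_r=\qs$. For $h\in(0,1]$, define the one-dimensional instance $\mathcal I_h$ by
\[
f_i'(x)=h\psi(x)+\varsigma e_i,\qquad x^0=0,
\]
with exact gradients. Its minimizer is $0$, and $|f'(x)|\ge h|x|/3$. Put $a=\alpha h$ and $\M U^t=(\M Y^t+\alpha\varsigma\M e)/p$. Then
\begin{equation}\label{eq:kink}
\hat{\M Z}^t=\M X^t-a\psi(\M X^t)-p\M U^t,\qquad\M U^0=\gamma\varsigma\M e.
\end{equation}

\begin{lem}\label{lem:visible}
Let $a\le1/4$, $2\le m\le2/a$ and $T\ge t+m+\lceil1/a\rceil$. If $\theta_t=\dots=\theta_{t+m-1}=0$, then on $\mathcal I_h$
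\[
\G\ge c\,\frac{(ahm)^2}{aT}\big(|\M X^t|+mp|\M U^t|\big)^2.
\]
\end{lem}
\begin{IEEEproof}
By \eqref{eq:mean},
\[
-\bar x^u=\frac a3\sum_{k<u}\Big(1-\frac{2a}3\Big)^{u-1-k}\frac1n\sum_i|x_i^k|.
\]
All terms are nonnegative. For $t+m\le u<t+m+\lceil1/a\rceil$, keep only those with $t\le k<t+m$. Their geometric weights are at least $e^{-3}$, and $\frac1n\sum_i|x_i^k|\ge|\M X^k|/\sqrt n$. Lemma~\ref{lem:window} applied to \eqref{eq:kink} gives $|\bar x^u|\ge c\,am(|\M X^t|+mp|\M U^t|)$. Sum $|f'(\bar x^u)|^2$ over these $u$.
\end{IEEEproof}

For $p\le1/4$, a given window of $\lceil1/p\rceil$ iterations contains no communication with probability at least $(3/4)^5>1/5$.

\begin{lem}\label{lem:necessary}
If $\PP(\G>\epsilon)<1/12$ on every instance, or if $\mathcal E_q\le\epsilon$ on every instance, then
\begin{equation}\label{eq:necessary}
\alpha\le C\epsilon,\qquad\gamma N=\alpha T\ge c/\epsilon,\qquad T\ge c/\epsilon^2,\qquad N\ge c/\epsilon.
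\end{equation}
\end{lem}
\begin{IEEEproof}
By Markov's inequality, the second hypothesis implies the first with $\epsilon$ replaced by $13^{2/q}\epsilon$. So assume the first.

If every $f_i(x)=hx^2/2$, then $\bar x^{t+1}=(1-\alpha h)\bar x^t-\alpha\bar s^t$. First take no noise, $h=4\epsilon/\Delta$ and $f(x^0)=\Delta$, so that $|f'(x^0)|^2=8\epsilon$. If $T=1$ or $\alpha hT\le1/2$, then $\G\ge2\epsilon$. Hence $T\ge2$ and $\alpha T\ge\Delta/(8\epsilon)$.

Next take $h=1$, $x^0=0$ and independent noise $\pm\sigma$. For $t\ge T/2$,
\[
\E(\bar x^t)^2=\frac{\alpha^2\sigma^2}n\sum_{k<t}(1-\alpha)^{2k}\ge\frac{\alpha\sigma^2}{4n}.
\]
Indeed, the first term suffices if $\alpha\ge1/4$, and otherwise we use $\alpha t\ge1$. So $\E\G\ge\alpha\sigma^2/(12n)$. Since $\G$ is a positive semidefinite quadratic form in independent signs, $\E\G^2\le3(\E\G)^2$. The Paley--Zygmund inequality gives $\PP(\G>\frac12\E\G)\ge1/12$. Hence $\alpha\le24n\epsilon/\sigma^2$, and the bound on $T$ follows.

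If $\gamma\le1$, then $N\ge\gamma N\ge c/\epsilon$. Otherwise $p<\alpha\le C\epsilon$. In that case take $m=\min\{\lfloor T/2\rfloor,\lceil1/p\rceil\}$ and $h=1/(\alpha m)\le1$. By Lemma~\ref{lem:visible} with $t=0$, we have $\G\ge c\,m/T$ on $\mathcal I_h$ with probability above $1/5$. Thus $m/T\le C\epsilon$. This forces $m=\lceil1/p\rceil$ and $N\ge c/\epsilon$.
\end{IEEEproof}

The last bound in \eqref{eq:necessary} is the subcritical lower bound.

\subsection{Lower Bounds: Supercritical and High Probability}
\begin{lem}\label{lem:burst}
For every $q>\qs$ there are $c_0\in(0,1/4]$ and $c,C>0$ with the following property. Let $p\le c_0$, $\eta:=\gamma h\le c_0$, $R\ge2$ and $N\ge C(\log R+1/\eta)$. Then on $\mathcal I_h$,
\[
\PP\big(\G\ge c\,\eta^3R^2/N\big)\ge cR^{-q}.
\]
\end{lem}
\begin{IEEEproof}
Let $v_j=(\M X^{t_j},\M U^{t_j})/(\gamma\varsigma)$, so that $v_0=(0,\M e)$. Gr\"onwall's inequality applied to \eqref{eq:kink} gives
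\begin{equation}\label{eq:perturb}
|v_{j+1}-\M M(\tau_j)v_j|\le\eta(1+\tau_j)^2e^{\eta\tau_j}|v_j|,\qquad|v_{j+1}|\le3(1+\tau_j)^2e^{\eta\tau_j}|v_j|.
\end{equation}
Here $\M M(\tau)$ acts as the identity on the consensus component of $\M X$.

\emph{A submartingale.} Fix $q_0\in(\qs,q)$. Split $v=v^++v^-$, where $v^+$ contains the blocks with $\varrho_{r_i}(q_0)>1$. The part $v^-$ contains all other components, including the consensus one. Put $\phi(v)=|v^+|^{q_0}-|v^-|^{q_0}$, so that $\phi(v_0)=1$.

Choose $\varrho>1$ smaller than $\varrho_{r_i}(q_0)$ for every block in $v^+$. Let $\M\Phi$ be a product of $l$ maps $\M M(\tau)$ with exponential gaps, and let $\vartheta=\varrho^l$. By Lemma~\ref{lem:direction} and the definition of $\varrho_r$, for a large fixed $l$,
\[
\E|\M\Phi v^+|^{q_0}\ge2\vartheta|v^+|^{q_0},\qquad\E|\M\Phi v^-|^{q_0}\le\tfrac12\vartheta|v^-|^{q_0}.
\]
Hence $\E\phi(\M\Phi v)\ge\vartheta\phi(v)+c|v|^{q_0}$.

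Couple the true gaps with exponential ones by \eqref{eq:coupling}. By \eqref{eq:perturb} and dominated convergence, the true state after $l$ rounds from $v$ differs from $\M\Phi v$ by $o(1)|v|$ in $L^{q_0}$ as $(p,\eta)\to0$, uniformly in $v$. Therefore, for $c_0$ small,
\[
\E[\phi(v_{j+l})\mid\mathcal H_j]\ge\vartheta\phi(v_j).
\]

\emph{A burst.} Let $k_R$ be the first $k$ with $|v_{kl}|\ge R$, and let $\bar k=\lceil\log_\vartheta(2R^{q_0})\rceil$. Stop the submartingale $\vartheta^{-k}\phi(v_{kl})$ at $\min\{k_R,\bar k\}$. This gives
\[
1\le\E\big[|v_{k_Rl}|^{q_0};\ k_R\le\bar k\big]+\tfrac12.
\]
On $\{k_R\le\bar k\}$ we have $|v_{k_Rl}|\le R\,\Xi$, where
\[
\Xi=\max_{k<\bar k}\prod_{j=kl}^{kl+l-1}3(1+\tau_j)^2e^{\eta\tau_j}.
\]
Choose $u>1$ with $q_0/(1-1/u)<q$, and require $c_0\le1/(2q_0u)$. Then $\|\Xi^{q_0}\|_u\le C\bar k$. H\"older's inequality gives
\[
\tfrac12\le CR^{q_0}\,\bar k\ \PP(k_R\le\bar k)^{1-1/u}.
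\]
Since $\bar k=\mathcal O(\log R)$, we conclude that $\PP(k_R\le\bar k)\ge cR^{-q}$.

By \eqref{eq:coupling} and Chernoff's bound, $\sum_{j<\bar kl}\tau_j>C\log R$ has at most half this probability when $C$ is large. So with probability at least $cR^{-q}/2$, the stopping time $t=t_{k_Rl}$ satisfies $pt\le C\log R$ and $|\M X^t|+|\M U^t|\ge R\gamma\varsigma$.

With conditional probability above $1/5$, the next $m=\lceil1/p\rceil$ coins vanish. Since $a=\eta p$, Lemma~\ref{lem:visible} then gives
\[
\G\ge c\,\frac{\eta^2h^2}{\eta N}R^2\gamma^2=c\,\frac{\eta^3R^2}N.
\]
\end{IEEEproof}

\textbf{\emph{Supercritical case.}} Let $q>\qs$, and suppose that $\mathcal E_q\le\epsilon$ on every instance. Apply Lemma~\ref{lem:burst} with an exponent $q'\in(\qs,q)$, and suppose that $p\le c_0$. Choose $h$ so that $\eta=\min\{\gamma,c_0\}$. By \eqref{eq:necessary}, $\eta N\ge c/\epsilon$. We may therefore take $R=e^{N/(2C)}$, which gives
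\begin{equation}\label{eq:blowup}
\E\,\G^{q/2}\ge c\,e^{(q-q')N/(2C)}(\eta^3/N)^{q/2}.
\end{equation}
Since $\eta\ge1/N$ and $N\ge c/\epsilon$, the right side tends to infinity as $\epsilon\to0$. This is a contradiction. Hence $p>c_0$, and $N\ge c_0T\ge c\epsilon^{-2}$.

\textbf{\emph{High probability.}} Let $\delta=\epsilon^\zeta$ and $q>\qs$, and suppose that $\PP(\G>\epsilon)\le\delta$ on every instance. If $p>c_0$, then $N\ge c\epsilon^{-2}$. Otherwise choose $\eta$ as above, and choose $R$ so that the probability bound in Lemma~\ref{lem:burst} equals $2\delta$. The lemma applies because $\log R=\mathcal O(\log(1/\epsilon))$. It forces
\[
\epsilon\ge\frac{c\,\eta^3R^2}N\ge\frac{cR^2}{\epsilon^3N^4},\qquad\text{so}\qquad N\ge c\,\epsilon^{-1}\delta^{-1/(2q)}.
\]
As $q>\qs$ is arbitrary, this matches the upper bound.

\textbf{\emph{Proof of Corollary~\ref{cor:accelerated}.}} Here $\qs=2$. Use $\mathcal I_h$ with $h=3/\kappa$. Both $p=\kappa^{-1/2}$ and $\eta=3\kappa^{-1/2}$ are at most $c_0$ for large $\kappa$. So \eqref{eq:blowup} holds for all large $T$, and its right side diverges as $T\to\infty$. By Jensen's inequality, $\E\G^{q/2}\le\sup_t\E|\bar x^t|^q$. \hfill$\blacksquare$

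\subsection{Lower Bound: Critical}
Let $\M A=\M J$ and $n\ge3$, and suppose that $\mathcal E_2\le\epsilon$ on every instance. If $p>1/48$, then $N\ge c\epsilon^{-2}$ by \eqref{eq:necessary}. If $\alpha<48p^2$, then \eqref{eq:necessary} gives
\[
N\ge\frac{\alpha T}{\sqrt{48\alpha}}\ge c\,\epsilon^{-3/2}.
\]
It remains to treat $p\le1/48$ and $\alpha\ge48p^2$. We show that $N$ is then exponentially large.

Put $a=\min\{\alpha,p\}$, $h=a/\alpha$ and $\eta=a/p=\gamma h$. Then $48p^2\le a\le p$, and $\eta N\ge c/\epsilon$. Consider the noiseless one-dimensional instance with $x^0=0$ and
\[
f_1'=-\tfrac h4\psi+\varsigma,\qquad f_2'=-\tfrac h4\psi-\varsigma,\qquad f_i'(x)=hx\quad(i\ge3).
\]
The slopes of $f'$ are at least $h/6$, and $f'(0)=0$. So the instance is admissible, and $\mathcal E_2\le\epsilon\le1$ implies
\begin{equation}\label{eq:meanbound}
\sum_{t<T}\E(\bar x^t)^2\le36T/h^2.
\end{equation}

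\textbf{\emph{Step 1: the first two nodes separate.}} Let $u=x_1-x_2$ and $v=(y_1-y_2+2\alpha\varsigma)/p$. One iteration reads
\[
z=(1+a_t)u-pv,\qquad u^+=(1-\theta_t)z,\qquad v^+=v+\theta_tz,
\]
where $a_t\in[a/12,a/4]$ is determined before $\theta_t$. Averaging over $\theta_t$,
\[
\E_t\big[(u^+)^2+(v^+)^2\big]=(1+a_t)^2u^2+(1-p^2)v^2,\qquad\E_t[u^+v^+]=(1-p)zv.
\]
Let $\Theta=u^2+v^2-\frac\eta6uv$, which lies between $\frac{11}{12}$ and $\frac{13}{12}$ times $u^2+v^2$. Since $0\le1-(1-p)(1+a_t)\le p$,
\[
\E_t\Theta^+-\Theta\ge\frac a6u^2-p^2v^2+\frac a6\Big(\frac34v^2-|uv|\Big)\ge\frac a{12}u^2+\Big(\frac a{24}-p^2\Big)v^2\ge\frac a{52}\Theta.
\]
Initially $\Theta=4\gamma^2\varsigma^2$. So at time $t=\lfloor T/4\rfloor$ we have $\E[(u^t)^2+(v^t)^2]\ge c\gamma^2e^{c\eta N}$.

The next $\lceil1/p\rceil$ iterations end before $T/2$. With conditional probability above $1/5$, they contain no communication. On that event Lemma~\ref{lem:window} applies to $u$ with $Y=pv$. Therefore
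\begin{equation}\label{eq:large}
\Big\|a\sum_{t<T/2}|u^t|\Big\|_2\ge c\,\eta\gamma\,e^{c\eta N}.
\end{equation}

\textbf{\emph{Step 2: the other nodes stay polynomially bounded.}} The nodes $i\ge3$ share one state $(x_3,y_3)$. Put $w=y_3/p$, $\Psi=x_3^2+w^2$, $z=(1-a)x_3-pw$ and $\bar x^+=\bar x^{t+1}$. A communication sends $(x_3,w)$ to $(\bar x^+,w+z-\bar x^+)$. Without one, the pair becomes $(z,w)$. Hence
\[
\E_t\Psi^+=(1-a)^2x_3^2+(1-p^2)w^2+2p(\bar x^+)^2-2p\bar x^+(w+z)\le\Big(1+\frac1T\Big)\Psi+2p(1+N)(\bar x^+)^2,
\]
where we used $|w+z|\le\sqrt{2\Psi}$. Since $\Psi^0=0$, \eqref{eq:meanbound} gives $\|x_3^t\|_2\le CN/h$ for all $t<T$.

\textbf{\emph{Step 3: comparison.}} By \eqref{eq:mean},
\[
\bar x^{t+1}-\bar x^t=\frac a{12n}\big(|x_1^t|+|x_2^t|\big)+\frac a{6n}(x_1^t+x_2^t)-\frac{a(n-2)}nx_3^t.
\]
Moreover, $x_1+x_2=n\bar x-(n-2)x_3$ and $|u|\le|x_1|+|x_2|$. By \eqref{eq:meanbound}, some $t'\in[T/2,T)$ has $\|\bar x^{t'}\|_2\le C/h$. Sum the identity over $t<t'$ and use $aT\le N$. This gives
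\[
\Big\|a\sum_{t<t'}|u^t|\Big\|_2\le\frac Ch+Ca\sum_{t<T}\big(\|\bar x^t\|_2+\|x_3^t\|_2\big)\le\frac{CN^2}h.
\]
Comparing with \eqref{eq:large}, we get $\eta^2e^{c\eta N}\le CN^2$. Since $\eta N\ge c/\epsilon\ge1$, it follows that $e^{c/\epsilon}\le CN^4$.

Thus $N\ge c\epsilon^{-3/2}$ in every case, and Theorem~\ref{thm:main} is proved. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{Proc. ICML}, 2020.
\bibitem{Scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. U. Stich, and A. T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{Proc. ICML}, 2020.
\bibitem{KGT} Y. Liu, T. Lin, A. Koloskova, and S. U. Stich, ``Decentralized gradient tracking with local steps,'' arXiv:2301.01313, 2023.
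\bibitem{LED} S. A. Alghunaim, ``Local exact-diffusion for decentralized optimization and learning,'' arXiv:2302.00620, 2023.
\bibitem{Mangold} P. Mangold, A. Durmus, A. Dieuleveut, and E. Moulines, ``Scaffold with stochastic gradients: New analysis with linear speed-up,'' in \emph{Proc. ICML}, 2025.
\bibitem{Tovmasyan} Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richt\'arik, and S. U. Stich, ``SCAFFOLD under Hessian similarity: Sharp convergence rates,'' arXiv:2610.35663, 2026.
\bibitem{ProxSkip} K. Mishchenko, G. Malinovsky, S. Stich, and P. Richt\'arik, ``ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!'' in \emph{Proc. ICML}, 2022.
\bibitem{RandProx} L. Condat and P. Richt\'arik, ``RandProx: Primal-dual optimization algorithms with randomized proximal updates,'' in \emph{Proc. ICLR}, 2023.
\bibitem{HuHuang} Z. Hu and H. Huang, ``Tighter analysis for ProxSkip,'' in \emph{Proc. ICML}, 2023.
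\bibitem{Guo} L. Guo, S. A. Alghunaim, K. Yuan, L. Condat, and J. Cao, ``Achieving linear speedup with ProxSkip in distributed stochastic optimization,'' arXiv:2310.07983.
\bibitem{Kesten} H. Kesten, ``Random difference equations and renewal theory for products of random matrices,'' \emph{Acta Math.}, vol. 131, pp. 207--248, 1973.
\bibitem{Gurbuzbalaban} M. G\"urb\"uzbalaban, U. \c{S}im\c{s}ekli, and L. Zhu, ``The heavy-tail phenomenon in SGD,'' in \emph{Proc. ICML}, 2021.
\bibitem{Hodgkinson} L. Hodgkinson and M. W. Mahoney, ``Multiplicative noise and heavy tails in stochastic optimization,'' in \emph{Proc. ICML}, 2021.
\bibitem{ArnoldKhasminskii} L. Arnold and R. Z. Khasminskii, ``Stability index for nonlinear stochastic differential equations,'' in \emph{Stochastic Analysis}, Proc. Sympos. Pure Math., vol. 57, 1995.
\bibitem{Khasminskii} R. Khasminskii and N. Moshchuk, ``Moment Lyapunov exponent and stability index for linear conservative system with small random perturbation,'' \emph{SIAM J. Appl. Math.}, vol. 58, pp. 245--256, 1998.
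\bibitem{Burkholder} D. L. Burkholder, ``Distribution function inequalities for martingales,'' \emph{Ann. Probab.}, vol. 1, pp. 19--42, 1973.
\end{thebibliography}

\end{document}
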